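\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,xspace,algorithm,algpseudocode,hyperref}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\hdeg}{\widehat{\deg}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\simple}{\textsc{Simple}\xspace}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}
\title{$d+1$ seeds suffice: edge-optimal reconstruction of supercritical geometric random graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The \simple algorithm reconstructs a hidden graph by querying the distances from a few random seeds to all nodes, and then querying the pairs that the seeds fail to separate. We analyze it on the giant component of a geometric random graph on a torus of fixed dimension $d\ge2$. The connection radius may be anything that stays a constant factor above the percolation threshold and is of smaller order than the side of the torus. We prove that with $d+1$ seeds, so three in the plane, the number of queries is of the order of the number of edges $|E|$, in probability, and that this fails with $d$ seeds. At bounded average degree this gives reconstruction in two rounds with a linear number of queries, which is optimal. When the degree diverges, we find the exact leading constant, and we show that a slowly growing number of seeds gives $(1+o(1))|E|$ queries. No algorithm that is correct on all connected graphs does asymptotically better, even if it only has to verify the graph. The main tool is an estimate showing that the errors in the hop counts from a far seed to two nearby nodes almost cancel.
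\end{abstract}

\section{Introduction}
How many vantage points does it take to map a spatial network? In the \emph{graph reconstruction problem} the nodes of a connected graph are known, its edges are hidden, and an oracle reports the number of hops between any two nodes. The aim is to find all edges with few queries. The problem models the measurement of communication networks, where a small number of monitors can record their hop counts to all other nodes.

The \simple algorithm of Mathieu and Zhou \cite{MZ} follows this pattern. It chooses $s$ random \emph{seeds} and queries their distances to all nodes. Two nodes whose distances to some seed differ by at least two cannot be adjacent. All remaining pairs are queried in a second round.

Stegehuis and Weedage \cite{SW} studied \simple on connected geometric random graphs (GRGs) on the two-dimensional torus of area $n$. For connection radius $r\sim n^k$ they obtain $\tilde O(n^{2k+1})$ queries if $3/20\le k<1/2$, which is the number of edges up to logarithms, and $\tilde O(n^{3/2-4k/3})$ queries for smaller $k$. Near the connectivity threshold their bound is $\tilde O(n^{3/2})$, while there are only $\Theta(n\log n)$ edges. These bounds use polynomially many seeds. Their simulations suggested something much stronger, namely that as few as four seeds often give a query count close to the number of edges, in sparse and dense graphs alike.

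The obstacle to a proof is that hop counts are noisy. The hop count to a far seed is proportional to the Euclidean distance only up to an error, and in sparse graphs the known bounds on this error are polynomial in $n$. The algorithm, however, has to separate nodes that are only a few hops apart. We show that the error is almost the same at nearby nodes, so that it cancels in the differences that \simple uses.

This lets us settle the question on the torus in every fixed dimension $d\geq 2$, for all radii that stay a constant factor above the percolation threshold and are $o(n^{1/d})$. With $d+1$ seeds, \simple reconstructs the giant component with $O(|E|)$ queries in probability, and with $d$ seeds it does not. For bounded average degree this is $O(n)$ queries, which no algorithm can improve. For diverging degree, slowly increasing the number of seeds brings the cost down to $(1+o(1))|E|$. This is optimal, including the constant, among algorithms that are correct on all connected graphs.

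Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:model} gives the model and the results. Section~\ref{sec:local} proves the cancellation estimate. Sections~\ref{sec:seeds}--\ref{sec:lower} prove the results on query complexity.

\section{Related work}\label{sec:related}
\paragraph{Query oracles.} We use the distance oracle, which returns the hop count of one pair. The first round of \simple can also be viewed as $s$ calls to the oracle of Beerliova et al.\ \cite{Bee}, of which we use only the distances from the queried node.

\paragraph{Graph reconstruction algorithms.} Kannan, Mathieu and Zhou \cite{KMZ} reconstruct graphs of bounded degree with $\tilde O(n^{3/2})$ queries and verify them with $n^{1+o(1)}$ queries. Buraczewski and Gawrychowski \cite{BGa} recently lowered the reconstruction bound to $n^{4/3+o(1)}$ for polylogarithmic degree. To our knowledge this was the best available bound for sparse GRGs. \simple uses $\tilde O(n)$ queries on random regular graphs \cite{MZ}, and Bastide \cite{Bas} analyzed the same approach on Erd\H{o}s--R\'enyi graphs. Both analyses use a growing number of seeds. A linear bound is impossible even for trees of bounded degree, which need $\Omega(n\log n)$ queries \cite{BGr}.

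\paragraph{Graph distances and embedding.} Graph distance and Euclidean distance in connected GRGs are compared in \cite{DMPP,DDHM}, and the analysis in \cite{SW} rests on \cite{DDHM}. Above the percolation threshold the two are asymptotically proportional \cite{YCG,DGM}. For a fixed supercritical density, de Lima and Valesin \cite{LV} give quantitative versions and study the fluctuations of geodesics. Hop counts to landmarks are also used as coordinates in networks \cite{CCDU,KSW}. The guarantees of \cite{KSW} for a constant number of landmarks discard a small constant fraction of the pairs, whereas our problem concerns exactly the closest pairs.

Our tools come from first-passage percolation. The idea that curvature of the limit shape straightens geodesics is due to Newman \cite{New}. Lemmas~\ref{lem:conc} and~\ref{lem:straight} follow the treatment of isotropic models by Howard and Newman \cite{HN}. Replacing the graph distance by a metric with expensive jumps is an idea of Garet and Marchand \cite{GM}. Theorem~\ref{thm:local} is a quantitative finite-volume relative of shape theorems for Busemann functions \cite{DH}. We prove these estimates in full, because we need them to be local and uniform over all supercritical densities.

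\section{Model and main results}\label{sec:model}
Fix $d\ge2$. The nodes of $\mathcal G(n,r)$ form a Poisson process $\Phi$ of intensity $1$ on the cubic torus of volume $n$, and nodes within distance $r$ are adjacent. We measure all Euclidean lengths in units of $r$. The connection radius is then $1$, and the side of the torus and the intensity are
\[
N=n^{1/d}/r,\qquad \lambda=r^d,\qquad\text{so that } n=\lambda N^d .
\]
The average degree is $\omega_d\lambda$, where $\omega_d$ is the volume of the unit ball. Let $\lambda_c$ be the critical intensity above which the corresponding graph on $\R^d$ has an infinite component. We assume throughout that
\begin{equation}\label{eq:A}
\lambda\ge\lambda_0\ \text{ for a fixed }\lambda_0>\lambda_c,\qquad N\to\infty .
\end{equation}
The hidden graph $G=(V,E)$ is the largest component of $\mathcal G(n,r)$, which is the whole graph in the setting of \cite{SW}. Its nodes carry uniformly random names, and their positions are not revealed. We write $d_G$ for graph distance and $d_E$ for Euclidean distance on the torus.

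Constants $c,C>0$ depend only on $d$ and $\lambda_0$, unless a subscript says otherwise, and may change from line to line. We write $X=O_\P(Y)$ if for every $\epsilon>0$ there is an $A$ with $\P(X>AY)\le\epsilon$ for large $n$. The symbols $\Omega_\P$, $\Theta_\P$ and $o_\P$ are analogous, and whp means with probability tending to $1$.

\begin{algorithm}[h]
\caption{\simple$(V,s)$, due to Mathieu and Zhou \cite{MZ}.}
\begin{algorithmic}[1]
\State Draw seeds $S=(w_1,\dots,w_s)$ independently and uniformly from $V$.
\State Query $d_G(w_i,v)$ for all $i\le s$ and $v\in V$.
\State Let $\hat E$ consist of the pairs $\{u,v\}$ with $|d_G(w_i,u)-d_G(w_i,v)|\le1$ for all $i$.
\State Query every pair in $\hat E$, and return those at distance $1$.
\end{algorithmic}
\end{algorithm}

\begin{definition}
The \emph{label} of a node $u$ is the vector $(d_G(w_i,u))_{i\le s}$. Two nodes are \emph{distinguished} if their labels differ by at least $2$ in some coordinate. We write $\hdeg(u)$ for the number of nodes, including $u$, that are not distinguished from $u$.
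\end{definition}

Since $E\subseteq\hat E$, the algorithm is always correct. It makes $Q_s=s|V|+|\hat E|$ queries, and adding seeds can only shrink $\hat E$. From continuum percolation we need only the following consequence of a theorem of Penrose and Pisztora \cite{PP}.

\begin{theorem}[see {\cite[Proposition 10.13]{Pen}}]\label{thm:PP}
Fix $\lambda>\lambda_c$ and $\epsilon>0$. As $L\to\infty$, the probability that the graph on a Poisson process of intensity $\lambda$ in $[0,L]^d$, with radius $1$, has two components of Euclidean diameter at least $\epsilon L$ tends to $0$.
\end{theorem}

Our main result identifies the number of seeds that \simple needs.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:A} and fix $s\geq1$.
\begin{itemize}
\item[(a)] If $s\ge d+1$, then $Q_s=\Theta_\P(|E|)=\Theta_\P(nr^d)$.
\item[(b)] If $s\le d$, then $Q_s=\Omega_\P(|E|\log N)$.
\end{itemize}
\end{theorem}

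In particular, three seeds already discard a fraction $1-O_\P(r^2/n)$ of the non-edges in the plane. The guarantee in \cite{SW} is $75\%$, with $n^\epsilon\log n$ seeds.

For diverging degree we can find the constant. Let $\psi(t)=\min\{1,\max\{0,2-|t|\}\}$. For points $x$ and $y=(y_1,\dots,y_s)$ of the unit torus, let $\theta_i$ be the direction at $x$ that points away from $y_i$ along the shortest segment between them. It is defined for almost every $x$. Put
\[
\gamma(x,y)=\int_{\R^d}\prod_{i=1}^s\psi(\ip{\theta_i}{z})\,dz,\qquad \Gamma(y)=\frac1{\omega_d}\int\gamma(x,y)\,dx .
\]

\begin{theorem}\label{thm:const}
Assume \eqref{eq:A} and $r\to\infty$.
\begin{itemize}
\item[(a)] For fixed $s\ge d+1$, we have $Q_s/|E|=\Gamma(S/N)+o_\P(1)$.
\item[(b)] If $s\to\infty$, then $|\hat E|=(1+o_\P(1))|E|$. If also $s=o(r^d)$, then $Q_s=(1+o_\P(1))|E|$.
\end{itemize}
\end{theorem}

The first round alone therefore achieves the approximate recovery proposed in \cite{SW}.

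\begin{corollary}\label{cor:approx}
Assume \eqref{eq:A} and $r\to\infty$. For every $\epsilon>0$ there is a constant $s$ such that, for large $n$ and with probability at least $1-\epsilon$, the $s|V|$ non-adaptive queries of the first round give a set $\hat E\supseteq E$ with $|\hat E|\le(1+\epsilon)|E|$.
\end{corollary}

The next theorem shows in what sense $|E|$ is the right benchmark. A \emph{verification} algorithm is given $G$ and must decide whether the graph behind the oracle equals $G$.

\begin{theorem}\label{thm:lower}
Assume \eqref{eq:A}.
\begin{itemize}
\item[(a)] A reconstruction or verification algorithm that never errs on any connected graph makes $\Omega_\P(|E|)$ queries on $G$. If $r\to\infty$, it makes at least $(1-o_\P(1))|E|$ queries.
\item[(b)] If $r$ is bounded, every algorithm that reconstructs $G$ whp makes at least $(\frac12-o_\P(1))|V|$ queries, even if it knows the model.
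\end{itemize}
\end{theorem}

For $r\to\infty$, this theorem says nothing about algorithms that may assume the hidden graph to be geometric. Theorems~\ref{thm:main}(a) and~\ref{thm:const} rest on the following estimate, in the form proved in Section~\ref{sec:local}. Its error term does not depend on the distance to the seed $w$.

\begin{theorem}\label{thm:local}
Assume \eqref{eq:A}. There are a number $\mu=\mu(\lambda)\in[1,C]$ and a random function $\rho\geq1$ on the torus, with $\P(\rho(x)>t)\le C\exp(-t^c)$ for every $x$, such that whp the following holds. We have $\rho\le(\log N)^C$ everywhere, and all $w,u,v\in V$ with $d_E(w,u),d_E(w,v)\le N/4$ satisfy
\[
\Big|d_G(w,u)-d_G(w,v)-\mu\big(d_E(w,u)-d_E(w,v)\big)\Big|\le C\big(d_E(u,v)+\rho(u)\big)^{4/5}.
\]
\end{theorem}

The proof of Theorem~\ref{thm:main}(a) has three parts.
\begin{enumerate}
\item Around a node $u$, and at every scale $R$ above a radius $\rho(u)$ of constant order, graph distances are Euclidean up to an error $O(R^{2/3})$ (Lemmas~\ref{lem:conn}--\ref{lem:torus}).
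\item A shortest path from $u$ to a seed thus turns by only $O(R^{-1/6})$ at scale $R$. These turns are summable, so the path points towards the seed already close to $u$. This gives the cancellation (Lemmas~\ref{lem:straight} and~\ref{lem:cancel}).
\item With $d+1$ seeds, trilateration confines the nodes with a given label to a bounded number of small balls (Lemma~\ref{lem:tri}).
\end{enumerate}

\section{Proof of Theorem \ref{thm:local}}\label{sec:local}
We write $B(x,R)$ for a closed Euclidean ball. A \emph{cell} is a cube of the grid of side $N/\lceil\sqrt dN\rceil$. The nodes of a cell form a clique. A node is \emph{$\ell$-long} if a path joins it to a node at Euclidean distance at least $\ell$.

The first three lemmas concern a Poisson process of intensity $\lambda\ge\lambda_0$ on all of $\R^d$, with graph distance $D$. Put $b=12\sqrt d$. For $\ell\ge1$, let $\cU(x,\ell)$ be the event that $B(x,\ell)$ contains an $\ell$-long node, and that any two $\ell$-long nodes of $B(x,10\ell)$ are joined by a path inside $B(x,b\ell)$. This event depends only on the nodes in $B(x,b\ell)$.

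\begin{lemma}\label{lem:conn}
For every $\lambda\geq\lambda_0$ and $t\ge C$ there is an $\ell\in[1,t]$ with $\P(\cU(x,\ell)^c)\le\exp(-t^c)$.
\end{lemma}

\begin{proof}
Let $q_\lambda(\ell)=\P(\cU(0,\ell)^c)$. We first show that there are $M,C_1\ge1$, depending only on $d$, with
\begin{equation}\label{eq:rec}
q_\lambda(M\ell)\le C_1q_\lambda(\ell)^2 .
\end{equation}
Take $M$ large. Call the points of $(\ell/\sqrt d)\Z^d$ in $\Lambda=[-11M\ell,11M\ell]^d$ \emph{sites}, and call a site $y$ bad if $\cU(y,\ell)$ fails. There are boundedly many sites, and sites more than $2b\ell$ apart are independent. So, except with probability $C_1q_\lambda(\ell)^2$, all bad sites lie in one cube $W$ of side $4b\ell$.

Since $d\ge2$, the sites outside $W$ are connected in the grid. Hence all $\ell$-long nodes within distance $\ell$ of these sites lie in one component $H$ of the graph induced on $B(0,bM\ell)$. This component contains an $M\ell$-long node of $B(0,M\ell)$. Now let $v\in B(0,10M\ell)$ be any $M\ell$-long node. It starts a path in $\Lambda$ of diameter at least $M\ell-1$. This path contains a node more than $\ell$ away from $W$. That node is $\ell$-long and within $\ell$ of a site outside $W$, so $v\in H$. This proves \eqref{eq:rec}.

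For fixed $\lambda>\lambda_c$ we have $q_\lambda(\ell)\to0$ as $\ell\to\infty$. This follows from the existence of an infinite component and from Theorem~\ref{thm:PP} applied to $[-12\ell,12\ell]^d$. Moreover, $q_\lambda(\ell)$ is continuous in $\lambda$, and $q_\lambda(1)\to0$ as $\lambda\to\infty$. By compactness of $[\lambda_0,\infty]$, every $\lambda\ge\lambda_0$ has an $\ell_0\le C$ with $C_1q_\lambda(\ell_0)\le e^{-1}$. Iterating \eqref{eq:rec} gives $q_\lambda(M^j\ell_0)\le\exp(-2^j)$. Take the largest $j$ with $M^j\ell_0\le t$.
\end{proof}

Next we smooth the graph distance. Fix $K\ge2$. A \emph{route} is a finite sequence of points of $\R^d$. A step along an edge costs $1$. Any other step is a \emph{jump}, and a jump of length $h$ costs $K(1+h)$. Let $T_K(x,y)$ be the least cost of a route from $x$ to $y$. This is a metric with
\[
|x-y|\le T_K(x,y)\le K(1+|x-y|).
\]
Merging consecutive jumps shows that there is an optimal route whose intermediate points are all nodes.

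We use Talagrand's inequality \cite[Theorem 4.1.1]{Tal} in the following form. Let $A,A'$ be events in a finite product of probability spaces. Suppose that each $\omega\in A$ has a nonempty index set $I$ such that every $\omega'\in A'$ differs from $\omega$ in at least $t\sqrt{|I|}$ coordinates of $I$. Then $\P(A)\P(A')\le e^{-t^2/4}$.

\begin{lemma}\label{lem:conc}
There is a $\mu_K\in[1,K]$ such that, for $R\ge2$, $|x-y|\le R$ and $t\ge C\sqrt{\log R}$,
\[
\P\Big(\big|T_K(x,y)-\mu_K|x-y|\big|>tK^{3/2}\sqrt R\Big)\le e^{-ct^2}.
\]
\end{lemma}

\begin{proof}
The variable $T=T_K(x,y)$ depends on the independent contents of finitely many cells. An optimal route visits at most $2KR$ cells. It uses at most two nodes of each, since otherwise an edge would shorten it. If we change the contents of $j$ of these cells, and of any other cells, then at most $4j$ edges of the route become jumps. Its cost thus rises by at most $8Kj$. Talagrand's inequality gives $\P(T\le a)\P(T\ge a+h)\le\exp(-ch^2/(K^3R))$ for all $a$ and $h>0$. Taking $a$ or $a+h$ to be a median yields, for all $t>0$,
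\begin{equation}\label{eq:subg}
\P\big(|T-\E T|>tK^{3/2}\sqrt R\big)\le Ce^{-ct^2}.
\end{equation}

By isotropy, $\E T_K(x,y)=m(|x-y|)$ for a function $m$, which is subadditive and locally bounded. Hence $\mu_K=\lim m(L)/L$ exists, lies in $[1,K]$, and satisfies $m(L)\ge\mu_KL$.

For the reverse bound, let $L\ge2$ and $|y|=2L$. View an optimal route from $0$ to $y$ as a polygonal curve. Its first point $p$ on $\partial B(0,L)$ comes no later than its last point $q$ on $\partial B(y,L)$. Cutting it there gives
\[
T_K(0,p)+T_K(q,y)\le T_K(0,y)+CK.
\]
At a further cost $CK$, move $p$ and $q$ to fixed $1$-nets of the two spheres, each with at most $CL^d$ points. By \eqref{eq:subg} and a union bound over the nets,
\[
m(2L)\ge2m(L)-CK^{3/2}\sqrt{L\log L}.
\]
Divide by $2L$ and sum over $L,2L,4L,\dots$ to get $m(L)\le\mu_KL+CK^{3/2}\sqrt{L\log L}$. For $L<2$ we have $m(L)\le3K$. The lemma now follows from \eqref{eq:subg}.
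\end{proof}

\begin{lemma}\label{lem:scale}
There are $\mu=\mu(\lambda)\in[1,C]$ and constants $R_0\geq 8$ and $C_2$ such that, for $R\ge R_0$, the following event $\cA(x,R)$ has probability at least $1-\exp(-R^c)$:
\begin{itemize}
\item[(i)] every point of $B(x,R)$ is within distance $\sqrt R$ of an $R$-long node;
\item[(ii)] all $\sqrt R$-long nodes $u,v\in B(x,R)$ satisfy $\big|D(u,v)-\mu|u-v|\big|\le R^{2/3}$.
\end{itemize}
This event depends only on the nodes in $B(x,C_2R)$.
\end{lemma}

\begin{proof}
Let $K=K(R)=R^{1/20}$, so that $K^{3/2}\sqrt R=R^{3/5-1/40}$. Apply Lemma~\ref{lem:conc} to all pairs of integer points near $B(x,R)$ and round. With probability at least $1-\exp(-R^c)$,
\begin{equation}\label{eq:TK}
\big|T_K(y,z)-\mu_K|y-z|\big|\le2R^{3/5}\qquad\text{for all }y,z\in B(x,R).
\end{equation}
Take $\ell\le R^{1/(40d)}$ from Lemma~\ref{lem:conn}. With probability at least $1-\exp(-R^c)$, the event $\cU(y,\ell)$ holds for all $y\in(\ell/\sqrt d)\Z^d\cap B(x,R^2)$. Assume both events.

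A shortest path inside a ball $B(y,b\ell)$ has at most two nodes per cell, and so at most $C\ell^d$ edges. Chaining such paths along a segment gives
\begin{equation}\label{eq:crude}
D(u,v)\le C\ell^d(1+|u-v|/\ell)\qquad\text{for all $\ell$-long }u,v\in B(x,R^2/2).
\end{equation}
In particular (i) holds.

We claim that $D(u,v)=T_K(u,v)$ for all $\ell$-long $u,v\in B(x,R)$. Clearly $T_K\le D$. An optimal route from $u$ to $v$ has length at most $K(1+2R)$, so it stays in $B(x,R^2/2)$. Consider its piece between two consecutive $\ell$-long nodes $a,a'$, and suppose that the piece has $j\ge1$ jumps of total length $h$. Each of its at most $j+1$ maximal runs of edges contains a node that is not $\ell$-long, and so has diameter at most $2\ell$. Thus $|a-a'|\le h+4\ell j$. By \eqref{eq:crude},
\[
D(a,a')\le C\ell^d(j+h)\le K(j+h)
\]
for large $R$. So the piece can be replaced by a path at no extra cost, and the claim follows.

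We have now shown (ii) with $\mu_{K(R)}$ in place of $\mu$ and with error $2R^{3/5}$. For $R\le R'\le2R$, this conclusion holds at both $R$ and $R'$ with positive probability. Applying it to two $R$-long nodes of $B(x,R)$ at distance at least $R$ gives $|\mu_{K(R)}-\mu_{K(R')}|\le CR^{-2/5}$. Hence $\mu=\lim_R\mu_{K(R)}$ exists and $|\mu-\mu_{K(R)}|\le CR^{-2/5}$. Taking $R$ to be a large constant shows that $\mu\le C$. The total error is $CR^{3/5}\le R^{2/3}$, which proves (ii).

Finally, since $\mu\le C$, conditions (i) and (ii) only involve paths of Euclidean diameter $O(R)$.
\end{proof}

We return to the torus. Extend $\Phi$ periodically to $\R^d$, and from now on let $D$ be the distance in the periodic graph. Put $R_1=N/(3C_2)$, and call the numbers $2^{-j}R_1\ge R_0$, $j=0,1,\dots$, \emph{scales}. At each scale, $\cA(x,R)$ has the same probability as in Lemma~\ref{lem:scale}.

For a cell $Z$ with center $x_Z$, let $\rho_Z$ be the largest scale at which $\cA(x_Z,R)$ fails, or $R_0$ if there is none. Set $\rho(x)=\rho_Z$ for $x\in Z$. Then
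\begin{equation}\label{eq:tail}
\P(\rho_Z>t)\le C\exp(-t^c).
\end{equation}
So for $R_*=(\log N)^C$, the event $\mathcal R=\{\max_Z\rho_Z\le R_*\}$ holds whp.

\begin{lemma}\label{lem:torus}
On $\mathcal R$, for large $n$, the $\sqrt{R_1}$-long nodes form a single unbounded periodic component $\cC$, and the following hold.
\begin{itemize}
\item[(a)] $\big|D(u,v)-\mu|u-v|\big|\le CN^{2/3}(1+|u-v|/N)$ for all $u,v\in\cC$.
\item[(b)] If $\rho(u)\le R\le10\sqrt dN$, then $\big|D(y,z)-\mu|y-z|\big|\le CR^{2/3}$ for all $y,z\in\cC\cap B(u,R)$.
\item[(c)] If $R>\rho_Z$ is a scale, then every $\sqrt R$-long node of $B(x_Z,R)$ lies in $\cC$.
\end{itemize}
\end{lemma}

\begin{proof}
The event $\cA(x_Z,R_1)$ holds for every cell. So every point is within $\sqrt{R_1}$ of a $\sqrt{R_1}$-long node, and any two such nodes within distance $R_1/2$ are connected. This gives the first claim.

For the upper bound in (a), divide the segment from $u$ to $v$ into $O(1+|u-v|/N)$ parts of length at most $R_1/4$. Move the division points to $\cC$ and apply (ii) to each part. For the lower bound, cut a shortest path into $O(1+|u-v|/N)$ subpaths of at most $R_1/2$ edges, and use (ii) and the triangle inequality.

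Part (b) follows from (ii) at a scale in $[2R,4R]$ if $R\le R_1/2$, and from (a) otherwise.

In (c), conditions (i) and (ii) connect the node to an $R$-long node. It is therefore $R/2$-long, and hence $\sqrt{2R}$-long. Repeat this at the scales $2R,4R,\dots$, up to $R_1$.
\end{proof}

\begin{lemma}\label{lem:giant}
Whp, $V$ is the image of $\cC$ on the torus, every cube of side $\sqrt N$ contains at least $c\lambda N^{d/2}$ nodes of $V$, and
\[
cn\le|V|\le 2n,\qquad c\lambda n\le|E|\le C\lambda n.
\]
If $\lambda\to\infty$, then all nodes of any given cell lie in $V$ whp, $|V|=(1+o_\P(1))n$, and $|E|=(1+o_\P(1))\omega_d\lambda n/2$.
\end{lemma}

\begin{proof}
Fix a scale $R_2\in[A,2A]$, where $A>R_0$ is a large constant. Call a cell $Z$ \emph{rich} if $\cA(x_Z,R)$ holds at all scales in $[R_2,R_*]$, and every nonempty cell meeting $B(x_Z,R_2)$ has at least $c\lambda$ nodes. For $A$ large and then $c$ small, $Z$ is rich with probability at least $1/2$. Indeed, the second condition is automatic when $c\lambda\le1$, and follows from a Chernoff bound when $\lambda$ is large.

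Richness depends only on $B(x_Z,C_2R_*)$. Split the cells of a cube into $O(R_*^d)$ classes of independent cells and apply Hoeffding's inequality. A union bound shows that whp every cube of side $\sqrt N/2$ contains $cN^{d/2}$ rich cells. On $\mathcal R$, condition (i) and Lemma~\ref{lem:torus}(c) show that each rich cell is within distance $R_2$ of a cell with $c\lambda$ nodes of $\cC$. These nodes have degree at least $\max\{1,c\lambda-1\}$. This gives all the lower bounds for the image of $\cC$.

Every other component has diameter at most $2\sqrt{R_1}$, so whp they all have $o(n)$ nodes. The number of edges of $\mathcal G(n,r)$ has mean $\omega_d\lambda n/2$ and variance $O(\lambda^2n)$. The upper bounds follow.

If $\lambda\to\infty$, then for any fixed $A$ all nodes of a given cell are whp $A$-long. By \eqref{eq:tail} and Lemma~\ref{lem:torus}(c), they all lie in $V$ whp. By Cauchy--Schwarz in each cell, the expected numbers of nodes and edges outside $G$ are $o(n)$ and $o(\lambda n)$.
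\end{proof}

From now on we work on $\mathcal R$ and on the event of the first sentence of Lemma~\ref{lem:giant}. For $w\in V$ and $u\in\cC$, the distance $d_G(w,u)$ is the minimum of $D(a,u)$ over the periodic copies, or \emph{lifts}, $a$ of $w$. Call a minimizing lift \emph{optimal} for $u$. By Lemma~\ref{lem:torus}(a), every optimal lift $a$ satisfies
\begin{equation}\label{eq:lift}
d_G(w,u)=\mu\, d_E(w,u)+O(N^{2/3}),\qquad |a-u|\le d_E(w,u)+CN^{2/3}\le\sqrt dN .
\end{equation}
For a nonzero vector $p$ we write $e(p)=p/|p|$.

\begin{lemma}\label{lem:straight}
Let $u,v,a\in\cC$ and $\rho(u)+|u-v|\le R\le|a-v|\le\sqrt dN$. On any shortest path from $v$ to $a$, the first node $z$ with $|z-v|\ge R$ satisfies $|e(z-v)-e(a-v)|\le CR^{-1/6}$.
\end{lemma}

\begin{proof}
Let $m$ be maximal with $2^mR\le|a-v|$. For $0\le j\le m$, let $z_j$ be the first node of the path with $|z_j-v|\ge2^jR$, and put $z_{m+1}=a$. The nodes $v,z_j,z_{j+1}$ lie in $B(u,4\cdot2^jR)$ and appear in this order on a shortest path. With $p=z_j-v$ and $q=z_{j+1}-v$, Lemma~\ref{lem:torus}(b) gives
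\[
|p|+|q-p|\le|q|+C(2^jR)^{2/3}.
\]
Since $|q-p|\ge|q|-\ip{p}{e(q)}$ and $|p|\ge2^jR$, we obtain
\[
|e(p)-e(q)|^2=2-2\ip{e(p)}{e(q)}\le C(2^jR)^{-1/3}.
\]
Take square roots and sum over $j$.
\end{proof}

\begin{lemma}\label{lem:cancel}
Let $u,v,a\in\cC$ with $|a-u|,|a-v|\le\sqrt dN$, and put $L=|u-v|+\rho(u)$. Then
\[
\Big|D(a,u)-D(a,v)-\mu\big(|a-u|-|a-v|\big)\Big|\le CL^{4/5}.
\]
\end{lemma}

\begin{proof}
Let $(p,q)$ be either $(u,v)$ or $(v,u)$. It suffices to show that
\begin{equation}\label{eq:oneside}
D(a,q)-D(a,p)\le\mu\big(|a-q|-|a-p|\big)+CL^{4/5}.
\end{equation}
Put $R=L^{6/5}$, so that $R^{2/3}=LR^{-1/6}=L^2/R=L^{4/5}$. If $|a-p|\le R$, then \eqref{eq:oneside} follows from Lemma~\ref{lem:torus}(b) in the ball $B(u,|a-p|+L)$.

Otherwise, let $z$ be the first node with $|z-p|\ge R$ on a shortest path from $p$ to $a$. We have $D(a,p)=D(a,z)+D(z,p)$ and $D(a,q)\le D(a,z)+D(z,q)$. So Lemma~\ref{lem:torus}(b) gives
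\[
D(a,q)-D(a,p)\le D(z,q)-D(z,p)\le\mu\big(|z-q|-|z-p|\big)+CR^{2/3}.
\]
For all vectors $\xi\neq0$ and $h$,
\begin{equation}\label{eq:taylor}
0\le|\xi+h|-|\xi|-\ip{e(\xi)}{h}\le|h|^2/(2|\xi|).
\end{equation}
Using \eqref{eq:taylor}, then Lemma~\ref{lem:straight}, and then \eqref{eq:taylor} again, we find
\begin{align*}
|z-q|-|z-p|&\le\ip{e(z-p)}{p-q}+L^2/R\\
&\le\ip{e(a-p)}{p-q}+CLR^{-1/6}+L^2/R\;\le\;|a-q|-|a-p|+CL^{4/5}.
\end{align*}
This proves \eqref{eq:oneside}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:local}]
Take a lift $a$ of $w$, and the lifts of $u$ and $v$ in $B(a,N/4)$. Their mutual Euclidean distances equal those on the torus. By \eqref{eq:lift}, $a$ is optimal for both $u$ and $v$. Now apply Lemma~\ref{lem:cancel} and \eqref{eq:tail}.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:seeds}
We first note that the seeds are in general position. They are distinct whp, and $|V|\ge cn$. Counting $s$-tuples of distinct Poisson points therefore gives, for every measurable set $\mathcal B$ of $s$-tuples on the unit torus,
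\begin{equation}\label{eq:density}
\P(S/N\in\mathcal B)\le C_s\operatorname{vol}(\mathcal B)+o(1).
\end{equation}
For $s\ge d+1$, let $\eta$ be the minimum of $1$ and of all the numbers
\[
N^{-d}\,|\det(a_1-a_{d+1},\dots,a_d-a_{d+1})|,
\]
where $a_1,\dots,a_{d+1}$ are lifts of $w_1,\dots,w_{d+1}$ with pairwise distances at most $2\sqrt dN$. Up to translation there are boundedly many such choices. So $\eta$ is a function of $S/N$ that is positive almost everywhere, and \eqref{eq:density} gives $1/\eta=O_\P(1)$. For any such lifts, Cramer's rule gives
\begin{equation}\label{eq:cramer}
|z|\le\frac{C}{\eta N}\max_{i\le d}|\ip{a_i-a_{d+1}}{z}|\qquad\text{for all }z\in\R^d .
\end{equation}

\begin{lemma}\label{lem:tri}
Let $a_1,\dots,a_{d+1}$ be lifts of the first $d+1$ seeds, and let $u,v\in\cC$ be within distance $\sqrt dN$ of each of them. If $|D(a_i,u)-D(a_i,v)|\le1$ for all $i$, then $|u-v|\le C\eta^{-5}\rho(u)$.
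\end{lemma}

\begin{proof}
We may assume that $|u-v|\ge\rho(u)$. Lemma~\ref{lem:cancel} then gives $\big||a_i-u|-|a_i-v|\big|\le C|u-v|^{4/5}$. Hence
\[
\big|\ip{2a_i-u-v}{v-u}\big|=\big||a_i-u|^2-|a_i-v|^2\big|\le CN|u-v|^{4/5}.
\]
Subtracting the expressions for $i$ and $d+1$ and using \eqref{eq:cramer}, we get $|u-v|\le C\eta^{-1}|u-v|^{4/5}$. Thus $|u-v|\le C\eta^{-5}$.
\end{proof}

On a torus, distant nodes can have the same label, because their shortest paths may reach the seeds from different sides. The next lemma handles this by counting.

\begin{lemma}\label{lem:second}
If $s\ge d+1$, then $\sum_{u\in V}\hdeg(u)^2=O_\P(\lambda^2n)$.
\end{lemma}

\begin{proof}
We may take $s=d+1$. Represent each node $u$ by its lift in $[0,N)^d$, and choose for each seed a lift that is optimal for $u$. Call this tuple of lifts the \emph{type} of $u$. By \eqref{eq:lift}, there are at most $C$ types.

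Partition $V$ into classes of nodes with the same type and the same label. Write $F\sim F'$ if the labels of the classes $F,F'$ differ by at most $1$ in every coordinate. Each class is related to at most $C$ classes, so
\[
\sum_u\hdeg(u)^2=\sum_F|F|\Big(\sum_{F'\sim F}|F'|\Big)^2\le C\sum_{F\sim F'}|F||F'|^2\le C\sum_F|F|^3 .
\]
By Lemma~\ref{lem:tri}, the class of $u$ lies in $B(u,C\eta^{-5}\rho(u))$. Fix $\delta>0$. When $\eta\ge\delta$, we therefore have
\[
\sum_F|F|^3\le\sum_Z\Phi\big(B(x_Z,C\delta^{-5}\rho_Z)\big)^3,
\]
where the sum runs over the cells of the torus and $\Phi(\cdot)$ counts nodes on the torus. By Cauchy--Schwarz and \eqref{eq:tail}, each term has expectation at most
\[
\sum_R\Big(\E\,\Phi\big(B(x_Z,C\delta^{-5}R)\big)^6\Big)^{1/2}\,\P(\rho_Z=R)^{1/2}\le C_\delta\lambda^3\sum_RR^{3d}\exp(-R^c/2)\le C_\delta\lambda^3 .
\]
Here $R$ runs over the possible values of $\rho_Z$. There are $O(N^d)$ cells and $\lambda^3N^d=\lambda^2n$. Markov's inequality and $1/\eta=O_\P(1)$ finish the proof.
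\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
(a) By Cauchy--Schwarz and Lemmas~\ref{lem:giant} and~\ref{lem:second},
\[
|E|\le|\hat E|\le\Big(|V|\sum_u\hdeg(u)^2\Big)^{1/2}=O_\P(\lambda n)=O_\P(|E|).
\]
The first round costs $s|V|=O_\P(|E|)$ queries.

(b) It suffices to treat $s=d$. We show that labels are crowded near a hyperplane through the seeds. Fix $\epsilon>0$. By \eqref{eq:density} there is a $\delta>0$ such that, with probability at least $1-\epsilon$, every coordinate of $(w_i-w_1)/N$ is more than $4\delta$ away from $\frac12\Z$, for $i=2,\dots,d$. Let $a_1$ be a lift of $w_1$, and let $a_i$ be the lift of $w_i$ nearest to $a_1$. Then $|a_i-a_1|>4\delta N$ for $i\geq2$, and $d_E(x,w_i)=|x-a_i|$ for all $i$ and all $x\in B(a_1,3\delta N)$.

Let $\Pi$ be a hyperplane through $a_1,\dots,a_d$ with unit normal $\nu$, and put
\[
A=\{p\in\Pi:\delta N\le|p-a_1|\le2\delta N\}.
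\]
For each power of two $t\in[N^{-1/6},\delta/2]$, consider the slab
\[
W_t=\{p+h\nu:\ p\in A,\ tN\le h<2tN\}.
\]
These slabs are disjoint. By Lemma~\ref{lem:giant}, $W_t$ contains $m_t\ge c_\delta tn$ nodes of $V$.

For $x=p+h\nu\in W_t$ we have $0\le|x-a_i|-|p-a_i|\le2t^2N/\delta$. Since $N^{2/3}\le t^2N$, \eqref{eq:lift} shows that the label of a node at $x$ is within $C_\delta t^2N$ of $(\mu|p-a_i|)_{i\le d}$. We can cover $A$ by $Ct^{-2(d-1)}$ balls of radius $t^2N$. So the nodes of $W_t$ have at most
\[
C_\delta\,t^{-2(d-1)}(t^2N)^d=C_\delta t^2N^d
\]
different labels. By Cauchy--Schwarz, at least $m_t^2/(C_\delta t^2N^d)-m_t\ge c_\delta\lambda n-m_t$ ordered pairs of distinct nodes in $W_t$ have equal labels. Summing over the $\Theta(\log N)$ values of $t$ gives $2|\hat E|\ge c_\delta\lambda n\log N-|V|$.
\end{proof}

\section{Proof of Theorem \ref{thm:const}}\label{sec:const}
In this section $\lambda\to\infty$, and $X$ is a uniform point of $[0,N)^d$, independent of everything else. We first show that near $X$ the hop count from a far node is a rounded linear function. Its offset $\phi$ is unknown, but will average out.

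\begin{lemma}\label{lem:wave}
Fix $M\geq1$ and $\delta\in(0,1)$. Whp, for every $a\in\cC$ with $\sqrt N\le|a-X|\le\sqrt dN/2$ there is a real number $\phi$ such that, with $\theta=e(X-a)$, all nodes $v\in B(X,M)$ satisfy
\[
\big\lceil\phi+\ip{\theta}{v-X}-\delta\big\rceil\le D(a,v)\le\big\lceil\phi+\ip{\theta}{v-X}+\delta\big\rceil .
\]
\end{lemma}

\begin{proof}
Let $R$ be a large constant. By \eqref{eq:tail} and Lemma~\ref{lem:giant}, with probability arbitrarily close to $1$, all nodes $v\in B(X,M)$ lie in $\cC$ and have $\rho(v)\le R$. For each such $v$, choose a shortest path to $a$ and take its first node at distance at least $R$ from $v$. Let $\mathcal Z$ be the set of nodes so obtained. Then, for every node $v\in B(X,M)$,
\[
D(a,v)=\min_{z\in\mathcal Z}\big(D(a,z)+D(z,v)\big).
\]
By Lemma~\ref{lem:straight}, every $z\in\mathcal Z$ satisfies $|e(X-z)-\theta|\le C(R^{-1/6}+M/R)$. So for large $R$, \eqref{eq:taylor} gives
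\[
\big||z-v|-|z-X|-\ip{\theta}{v-X}\big|\le\delta/2\qquad\text{for all }z\in\mathcal Z,\ v\in B(X,M).
\]

Since $\lambda\to\infty$, whp every ball of radius $\delta/(8R)$ centered in $B(X,2R)$ contains a node. Divide the segment from $z$ to $v$ into $\lceil|z-v|+\delta/2\rceil\le2R$ equal parts. Each has length at most $1-\delta/(4R)$, so moving the division points to nearby nodes produces a walk in the graph. Hence
\[
|z-v|\le D(z,v)\le\lceil|z-v|+\delta/2\rceil.
\]
As graph distances are integers, the lemma holds with $\phi=\min_{z\in\mathcal Z}(D(a,z)+|z-X|)$.
\end{proof}

Fix $s\ge d+1$. If $|\ip{\theta_i}{z}|\le2$ for all $i$, then \eqref{eq:cramer} gives $|z|\le C/\eta$. In particular, $\gamma(x,S/N)\le C\eta^{-d}$ for almost every $x$. For $L\ge1$ put $\Lambda_L=X+[0,L]^d$ and
\[
Y_L=\lambda^{-2}L^{-d}\sum_{u\in V\cap\Lambda_L}\hdeg(u).
\]

\begin{lemma}\label{lem:box}
For every $\epsilon>0$ there is an $L$ such that $\P(|Y_L-\gamma(X/N,S/N)|>\epsilon)\le\epsilon$ for large $n$.
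\end{lemma}

\begin{proof}
Call a tuple $(x,y_1,\dots,y_s)$ on the unit torus \emph{generic} if:
\begin{itemize}
\item[(G1)] $\eta>0$, and for each $i$ the lift of $y_i$ nearest to $x$ is unique and different from $x$;
\item[(G2)] no point $x'\ne x$ has the same distances as $x$ to all the $y_i$;
\item[(G3)] $\sum_ik_i\theta_i\ne0$ for every nonzero $k\in\Z^s$.
\end{itemize}
Almost every tuple is generic. For (G2), note that $d$ spheres with affinely independent centers meet in at most two points. So $y_1,\dots,y_d$ almost surely leave only countably many candidates $x'$, and $y_{d+1}$ is almost surely not equidistant from $x$ and any of them. For (G3), note that given $x$ the directions $\theta_i$ are independent and have no atoms.

By \eqref{eq:density}, there is a compact set $\mathcal F$ of generic tuples, on which $\eta$ is bounded below, that contains $(X/N,S/N)$ with probability at least $1-\epsilon/3$ for large $n$. Assume that it does. Let $a_i$ be the lift of $w_i$ nearest to $X$. We fix $L$ for now and choose it at the end, depending only on $\mathcal F$ and $\epsilon$.

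\emph{Localization.} Suppose that $v$ is not distinguished from some $u\in\Lambda_L$. By \eqref{eq:lift}, $d_E(w_i,v)=d_E(w_i,X)+O(N^{2/3})$ for all $i$. By (G2) and compactness, $v$ has a lift within distance $o(N)$ of $X$. By (G1), compactness and \eqref{eq:lift}, the lifts $a_i$ are optimal for all nodes of $\cC$ within distance $o(N)$ of $X$. Lemma~\ref{lem:tri} thus gives $|u-v|\le C\eta^{-5}\rho(u)$. By \eqref{eq:tail}, we can choose a constant $M$ such that all these pairs lie in $B(X,M)$, except with probability $\epsilon/3$.

\emph{Counting.} Apply Lemma~\ref{lem:wave} to each $a_i$, obtaining offsets $\phi_i$. Put $f_i(p)=\phi_i+\ip{\theta_i}{p}$ and
\[
P=\big\{(p,z)\in[0,L]^d\times\R^d:\ \big|\lceil f_i(p+z)\rceil-\lceil f_i(p)\rceil\big|\le1\text{ for all }i\big\}.
\]
On $P$ we have $|z|\le C/\eta$, so we may assume that $|p+z|\le M$ there. Consider nodes $u\in\Lambda_L$ and $v\in B(X,M)$ that are more than $\delta$ away from all the hyperplanes $\{x:f_i(x-X)\in\Z\}$. They are undistinguished if and only if $(u-X,v-u)\in P$.

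These hyperplanes and the faces of $\Lambda_L$ cut $B(X,M)$ into boundedly many convex pieces. The number of nodes in a convex subset of $B(X,M)$ is $\lambda$ times its volume, up to an error $o_\P(\lambda)$ that is uniform over all such subsets. This follows by approximating the subset from inside and outside with a fine grid. Therefore
\[
Y_L=L^{-d}\operatorname{vol}(P)+O_{M,s}(\delta)+o_\P(1),
\]
where $\delta$ can be chosen arbitrarily small.

\emph{Averaging.} For fixed $z$, the condition $(p,z)\in P$ says that $(f_i(p))_{i\le s}$, taken modulo $1$, lies in a product of arcs of lengths $\psi(\ip{\theta_i}{z})$. For nonzero $k\in\Z^s$,
\[
\Big|L^{-d}\int_{[0,L]^d}\exp\Big(2\pi\mathrm{i}\sum_jk_jf_j(p)\Big)\,dp\Big|\le\frac{C}{L\,|\sum_jk_j\theta_j|}.
\]
By (G3), this tends to $0$ as $L\to\infty$, uniformly over $\mathcal F$ and the offsets. Weyl's criterion shows that the discrepancy of $(f_i(p))_{i\le s}$ modulo $1$ tends to $0$ with the same uniformity. Integrating over the bounded range of $z$ gives $L^{-d}\operatorname{vol}(P)\to\gamma(X/N,S/N)$ uniformly. Choose $L$, then $M$, and then $\delta$.
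\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:const}]
(a) Let $\E_X$ and $\P_X$ denote averaging over $X$ only. Then
\[
\E_XY_L=\frac{2|\hat E|+|V|}{\lambda n},\qquad \E_X\gamma(X/N,S/N)=\omega_d\Gamma(S/N).
\]
Take $L$ from Lemma~\ref{lem:box}, and let $\mathcal B$ be the set of positions $X$ where $|Y_L-\gamma|>\epsilon$. By Markov's inequality, $\P_X(\mathcal B)\le\sqrt\epsilon$ with probability at least $1-\sqrt\epsilon$. By Cauchy--Schwarz, $Y_L\le\sqrt{\alpha\beta}$, where
\[
\alpha=\frac{\Phi(\Lambda_L)}{\lambda L^d},\qquad \beta=\frac1{\lambda^3L^d}\sum_{u\in V\cap\Lambda_L}\hdeg(u)^2 .
\]
We have $\E\alpha^2\le C$, and $\E_X\beta=O_\P(1)$ by Lemma~\ref{lem:second}. Both bounds are uniform in $L$. H\"older's inequality gives
\[
\E_X[Y_L\mathbf 1_{\mathcal B}]\le(\E_X\alpha^2)^{1/4}(\E_X\beta)^{1/2}\,\P_X(\mathcal B)^{1/4}=O_\P(1)\,\P_X(\mathcal B)^{1/4}.
\]
Also $\E_X[\gamma\mathbf 1_{\mathcal B}]\le C\eta^{-d}\P_X(\mathcal B)$. Since $\epsilon$ is arbitrary, $2|\hat E|/(\lambda n)=\omega_d\Gamma(S/N)+o_\P(1)$. Part (a) follows from Lemma~\ref{lem:giant}, which also gives $s|V|=o_\P(|E|)$.

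(b) The set $V$ contains all but $o_\P(n)$ nodes. So for fixed $s$, the law of $S/N$ converges in total variation to the uniform law. For uniform $y$,
\[
\E\,\Gamma(y)=\frac1{\omega_d}\int_{\R^d}g(z)^s\,dz,\qquad g(z)=\E\,\psi(\ip{\theta}{z}),
\]
where $\theta$ is the direction of a uniform point of $[-\frac12,\frac12]^d$. The density of $\theta$ on the sphere is bounded above and below. Hence $g=1$ on the unit ball, $g<1$ outside it, and $g(z)\le C/|z|$. Thus $g^{d+1}$ is integrable, and dominated convergence gives $\E\,\Gamma(y)\to1$ as $s\to\infty$.

Since $\Gamma\ge1$, Markov's inequality and part (a) now give Corollary~\ref{cor:approx}. Adding seeds only shrinks $\hat E$, so $|\hat E|=(1+o_\P(1))|E|$ whenever $s\to\infty$. Finally, $s|V|=o_\P(|E|)$ if $s=o(\lambda)$.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{sec:lower}
For diverging degree, the point is that almost no edge is visible in any distance other than its own.

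\begin{lemma}\label{lem:hidden}
If $\lambda\to\infty$, then all but $o_\P(|E|)$ edges $uv$ have the following property: $G-uv$ is connected, and its distances agree with those of $G$ on all pairs other than $\{u,v\}$.
\end{lemma}

\begin{proof}
Fix $\epsilon>0$. Suppose that $d_E(u,v)\le1-\epsilon$, and that every ball of radius $\epsilon/2$ centered within distance $2$ of $u$ contains at least four nodes. The expected number of edges for which this fails is at most $(C\epsilon+o(1))\lambda n$.

The nodes $u$ and $v$ have a common neighbor near their midpoint, so $G-uv$ is connected. A shortest path between any other pair that uses $uv$ contains a subpath $x,u,v$ or $x,v,u$, in one of its two directions. In the first case $d_E(x,v)\le2-\epsilon$. The ball of radius $\epsilon/2$ around the midpoint of $x$ and $v$ then contains a node other than $x,u,v$. It is adjacent to both $x$ and $v$, so it can replace $u$. The second case is symmetric. Now let $\epsilon\to0$.
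\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Suppose first that $r\to\infty$. If an algorithm run on $G$ omits an edge $uv$ with the property of Lemma~\ref{lem:hidden}, then it receives the same answers on $G-uv$. It therefore errs on one of the two graphs. This proves the second claim of (a).

Suppose now that $r$ is bounded. Then whp the maximum degree $\Delta$ of $G$ is $O(\log n)$. Let $U$ be the set of names that occur in no query. After $q$ queries, $|U|\ge|V|-2q$. Exchanging two names of $U$ changes no answer. If no such exchange changes the graph, then a neighbor of one node of $U$ is adjacent to all nodes of $U$ except possibly itself, so that $|U|\le\Delta+1$. An algorithm that never errs must therefore make at least $(|V|-\Delta-1)/2=\Omega_\P(|E|)$ queries. Every sequence of radii has a subsequence that is bounded or diverges, so (a) follows.

For (b), condition on $|V|$, the random choices of the algorithm and the answers. The law of $G$ is then invariant under permutations of $U$, because the names are uniformly random. If the output is connected and has maximum degree less than $|U|-1$, then some exchange gives a different graph that is equally likely. Hence
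\[
\P(\text{the output is correct and }|U|>\Delta+1)\le\P(\text{the output is wrong})=o(1).
\]
So whp $q\ge(|V|-\Delta-1)/2$.
\end{proof}

\section{Conclusion}
On the giant component of a supercritical toroidal GRG, \simple is edge-optimal with $d+1$ seeds and not with fewer. This confirms and sharpens the behavior that Stegehuis and Weedage observed with four seeds in the plane. At bounded degree the cost is linear in $n$. At diverging degree, and for algorithms that are correct on all connected graphs, reconstruction costs asymptotically the same as verification.

Two questions remain. At bounded degree we have not shown that $Q_s/n$ converges in distribution, which seems to require local limits of the differences $d_G(w,u)-d_G(w,v)$. Our proof also uses that all edges are short. It would be interesting to know for which spatial models with long edges a constant number of seeds still suffices.

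\end{document}
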